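\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Which local minima attract an evolution strategy?\\ A first-moment criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(\mu/\mu_w,\lambda)$-ES with step-size adaptation is known to converge locally and linearly to a nondegenerate minimum when its learning rate and its damping are chosen according to the Hessian $H$ at that minimum.
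We ask which minima attract the algorithm when the damping is fixed in advance.
Let $G(H)$ be the expected factor by which the step size is multiplied when the mean sits at the optimum of the quadratic model.
For small learning rates $c_m$, we prove that the minimum is attracting if $G(H)<1$, and that it is the limit of the algorithm with probability zero if $G(H)>1$.
In the second case the algorithm diverges almost surely on the convex quadratic model, at a rate of exact order $c_m^\kappa$ with an explicit $\kappa<1$, although the expected logarithm of the factor is negative.
Above a critical damping, which lies between $1/2$ and $1$ in large dimension, a single learning rate works for all Hessians.
For a damping at most $1/2$ and dimension at least three, no learning rate does.
The divergence proof builds a Lyapunov function from the logarithmic potential of a perpetuity.
\end{abstract}

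\tableofcontents

\section{Introduction}

Evolution strategies (ES) minimize a function $f\colon\R^d\to\R$ by ranking Gaussian samples drawn around a mean $m_t$ with a step size $\sigma_t$.
The mean moves towards the best samples with a learning rate $c_m$.
The step size reacts to the length of this move, and the reaction is tempered by a damping $d_\sigma$, usually close to one \cite{HO}.

On a convex quadratic function with Hessian $H$, the Markov-chain methodology of \cite{AH,TAH} shows that $\frac1t\log|m_t-x^*|$ has a deterministic limit $-\CR(H)$, but it does not give the sign of this limit.
Gissler \cite{Gis} proved that $\CR(H)>0$ when $c_m$ is small and $c_md_\sigma$ is large, with thresholds that depend on $H$.
By a coupling argument, he deduced that a local minimum with Hessian $H$ of a general smooth function then attracts the algorithm.

A multimodal function has several minima, with different and unknown Hessians, and one set of hyperparameters has to serve for all of them.
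Is the dependence on $H$ an artefact of the proof, or can the same algorithm accept one nondegenerate minimum and reject another because of its shape?
If it can, which feature of the Hessian decides?

\paragraph{Contributions}
The dependence is real, and for small learning rates one Gaussian integral decides.
Let $\Gamma(Y_{H,0})$ be the random factor applied to the step size when the mean is at the optimum of the quadratic model.
Its logarithm has a negative expectation for every $H$, which suggests convergence as soon as $c_m$ is small.
Theorem~\ref{thm:criterion} shows that the relevant quantity is instead $G(H)=\E\,\Gamma(Y_{H,0})$. For fixed $d_\sigma>1/d$ and $c_m\to0$,
\[
G(H)<1\ \Longrightarrow\ \CR(H)\gtrsim \frac{c_m}{\cond(H)},\qquad\qquad
G(H)>1\ \Longrightarrow\ -\CR(H)\asymp c_m^{\kappa},
\]
where $\kappa\in(0,1)$ solves $\E\,\Gamma(Y_{H,0})^\kappa=1$.
Theorem~\ref{thm:local} is a converse to the local convergence theorem of \cite{Gis}: if $\CR(H)<0$, the algorithm converges to the minimum with probability zero, from every initial condition.

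The criterion attaches a critical damping to each Hessian, and Theorem~\ref{thm:damping} locates the supremum of these dampings.
In particular, for equal weights in dimension $d\ge3$, and for general weights in large dimension, the standard value $d_\sigma=1$ and one small learning rate give $\CR(H)>0$ for \emph{all} positive definite $H$.
Finally, Theorem~\ref{thm:any} shows that the phenomenon is not confined to small learning rates.
With $c_m=1$ and $d_\sigma=1/2$, a $(1,\lambda)$-ES with $\lambda$ large converges on the sphere function and diverges on an ill-conditioned ellipsoid.

The following heuristic explains the criterion.
When $c_m$ is small, the mean is almost frozen, and above the level $\log|m_t-x^*|$ the process $\log\sigma_t$ is close to a random walk with negative drift.
It climbs by $\log(1/c_m)$ with a frequency of order $c_m^\kappa$.
Each such excursion displaces the mean, in an uninformed direction, by an amount comparable to its distance to the optimum.
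These displacements compete with a regular progress of order $c_m$, and they dominate when $\kappa<1$.
They resemble the jumps of a symmetric $\kappa$-stable process, and $\kappa<1$ is also the condition for such a process to be transient on the line \cite{Ber}.

\paragraph{Related works on the sign of the rate}
The closest result is \cite[Theorem 2.2]{Gis}, recalled above, in which the damping has to grow like $1/c_m$.
The exponential moments of $\log\sigma_t$ are used in \cite[Section 4]{Gis} to bound the probability that the coupling fails, and this suggested the exponent $\kappa$ to us.
Local convergence to nondegenerate minima holds for a continuous-time model of a related ES \cite{AAH12}, and an ODE method gives convergence on the sphere function for small learning rates \cite{AAH22}.
The elitist $(1+1)$-ES converges linearly on smooth strongly convex functions, whatever their conditioning \cite{MFSA}.
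For cumulative step-size adaptation, mean-value dynamics on ellipsoids are analyzed in \cite{BH}, and the fluctuations of the step size on linear functions in \cite{CAH}.
The power tails that we use are due to Kesten \cite{Kes} and Goldie \cite{Gol}, and they also occur in stochastic gradient descent \cite{GSZ}.

\paragraph{Scope and limitations}
As in \cite{Gis,TAH}, the algorithm has neither a cumulation path nor covariance matrix adaptation.
The borderline case $G(H)=1$ is not decided, and our threshold on $c_m$ is not explicit.
The conjecture of \cite{Gis} that $\CR>0$ for the default parameters, which have $c_m=1$, remains open.
Theorem~\ref{thm:any} shows that a proof of it must use the numerical value of the damping.

\paragraph{Organization of the paper}
Section~\ref{sec:results} defines the algorithm and states the results.
Section~\ref{sec:prelim} gathers estimates that are used repeatedly.
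The two halves of the criterion are proven in Sections~\ref{sec:conv} and~\ref{sec:div}, and the other three theorems in Sections~\ref{sec:local}--\ref{sec:any}.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\cond(H)$ for the condition number, and $\nu$ for the standard Gaussian measure in any dimension.
The set of symmetric positive semidefinite $d\times d$ matrices with largest eigenvalue one is $\Hc$. It is compact.
The increasing order statistics of $\lambda$ independent standard normal variables are $\mathcal N_{i:\lambda}$, and those of their squares are $\chi_{i:\lambda}$.
In the proofs, $c$ stands for $c_m$, the optimum is $x^*=0$, and $C$ is a constant that may change from line to line.

\section{Attracting and repelling minima of the $(\mu/\mu_w,\lambda)$-ES}\label{sec:results}

\subsection{Description of the algorithm}

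Throughout the paper $d\ge2$, $1\le\mu\le\lambda/2$, and the weights $w_1\ge\dots\ge w_\mu>0$ sum to one.
At each iteration, the algorithm draws independent standard Gaussian vectors $\mathbf U=(U^1,\dots,U^\lambda)$ in $\R^d$ and sorts them as $U^{1:\lambda},\dots,U^{\lambda:\lambda}$ by increasing values of $f(m_t+\sigma_tU^i)$, using the index to break ties.
With the \emph{selected step} $Y_{t+1}=\sum_{i\le\mu}w_iU^{i:\lambda}$, it sets
\begin{equation}\label{eq:es}
m_{t+1}=m_t+c_m\sigma_tY_{t+1},\qquad \sigma_{t+1}=\sigma_t\Gamma(Y_{t+1}),\qquad
\Gamma(y)=\exp\Big(\frac1{2d_\sigma}\Big(\frac{|y|^2}{d|w|^2}-1\Big)\Big),
\end{equation}
where $c_m,d_\sigma>0$. We always assume, as in \cite{Gis,TAH}, that
\begin{equation}\label{eq:lin}
\E\Big[\Big(\sum_{i\le\mu}w_i\mathcal N_{i:\lambda}\Big)^2\Big]>|w|^2 .
\end{equation}
Equivalently, the selected step $Y_{\rm lin}$ on a linear function satisfies $\gamma_{\rm lin}:=\E\log\Gamma(Y_{\rm lin})>0$.
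For $\mu=1$, this holds when $\lambda\ge3$ \cite{TAH}.

\subsection{The rate on quadratic functions}

For a nonzero $H\succeq0$ and $g\in\R^d$, let $Y_{H,g}$ be the selected step when the samples are ranked by $u\mapsto u^\top Hu+2g^\top u$.
On $f(x)=(x-x^*)^\top H(x-x^*)$, the process $z_t=(m_t-x^*)/\sigma_t$ is a Markov chain. Its kernel $P$ sends $z$ to
\[
z'=\frac{z+c_mY_{H,Hz}}{\Gamma(Y_{H,Hz})} .
\]
We put $\gamma(z)=\E\log\Gamma(Y_{H,Hz})$.

\begin{proposition}[{\cite{TAH}, in the form of \cite[Proposition 2.1]{Gis}}]\label{prop:TAH}
If $H\succ0$, then $P$ has a unique invariant probability $\pi$, and $\log|z|$ is $\pi$-integrable. For every $m_0\ne x^*$ and $\sigma_0>0$, almost surely,
\[
\lim_{t\to\infty}\frac1t\log|m_t-x^*|=\lim_{t\to\infty}\frac1t\log\sigma_t=\pi(\gamma)=:-\CR(H).
\]
\end{proposition}

The rate is unchanged when $H$ is rescaled or conjugated by an orthogonal matrix, so it suffices to consider $H\in\Hc$.

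\subsection{Main results}

For $d_\sigma>1/d$, which is the condition for $\Gamma$ to have a finite mean under random selection, define
\[
G(H)=\E\,\Gamma(Y_{H,0}),\qquad d^*(H)=\inf\{d_\sigma>1/d:\ G(H)<1\}.
\]
Neither quantity involves $c_m$.
As a function of $1/d_\sigma\in[0,d)$, $G(H)$ is strictly convex, equals one at the origin, and has a negative derivative there by Lemma~\ref{lem:short} below.
Hence $G(H)<1$ if and only if $d_\sigma>d^*(H)$, and $G(H)>1$ if and only if $d_\sigma<d^*(H)$.
In the second case,
\begin{equation}\label{eq:kappa}
\kappa:=d_\sigma/d^*(H)\in(0,1)\qquad\text{satisfies}\qquad\E\,\Gamma(Y_{H,0})^\kappa=1 .
\end{equation}

\begin{theorem}[First-moment criterion]\label{thm:criterion}
Fix $d_\sigma>1/d$.
\begin{enumerate}
\item[(i)] Let $\mathcal K\subset\Hc$ be a compact set on which $G<1$. There are $\bar c,a>0$ such that
\[
\CR(H)\ge \frac{a\,c_m}{\cond(H)}\qquad\text{for all positive definite }H\in\mathcal K\text{ and all }c_m\le\bar c .
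\]
\item[(ii)] Let $H\in\Hc$ be positive definite with $G(H)>1$. There are $\bar c>0$ and $C<\infty$ such that
\[
C^{-1}c_m^\kappa\le-\CR(H)\le Cc_m^\kappa\qquad\text{for all }c_m\le\bar c .
\]
\end{enumerate}
\end{theorem}

The set $\mathcal K$ may contain singular matrices, so (i) requires no bound on the condition number.

Now let $f$ be measurable on $\R^d$ and twice continuously differentiable near $x^*$, with $\nabla f(x^*)=0$ and $H=\nabla^2f(x^*)\succ0$.
If $\nabla^2f$ is Lipschitz near $x^*$ and $\CR(H)>0$, then $x^*$ is \emph{attracting}: the probability that $\frac1t\log|m_t-x^*|\to-\CR(H)$ tends to one as $(m_0,\sigma_0)\to(x^*,0)$.
This is \cite[Theorem 2.3]{Gis}.
It is stated there for small $c_m$ and large $c_md_\sigma$, but its proof \cite[Section 6]{Gis} uses these two restrictions only to ensure $\CR(H)>0$.
For the other sign we have the following.

\begin{theorem}[Repelling minima]\label{thm:local}
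Let $f$ be measurable, and twice continuously differentiable near a critical point $x^*$ with Hessian $H\succ0$. If $\CR(H)<0$, then $\Prob(m_t\to x^*)=0$ for every initial condition.
\end{theorem}

To locate the critical dampings, set
\[
d^*_{\max}=\sup_{H\in\Hc}d^*(H),\qquad \Delta_w=1-\sum_{i\le\mu}\frac{w_i^2}{|w|^2}\,\E\chi_{i:\lambda}.
\]

\begin{theorem}[Critical damping]\label{thm:damping}\leavevmode
\begin{enumerate}
\item[(i)] The number $d^*_{\max}$ is finite, and $d^*_{\max}>1/2$ if $d\ge3$.
\item[(ii)] If $d\ge3$ and $w_1=\dots=w_\mu$, then $d^*_{\max}<1$.
\item[(iii)] For fixed $\lambda$ and $w$, as $d\to\infty$, we have $d^*(I_d)\to0$ and $d^*_{\max}\to1/(2\Delta_w)\in(1/2,\pi/4]$.
\end{enumerate}
\end{theorem}

If $d_\sigma>d^*_{\max}$, Theorem~\ref{thm:criterion}(i) applies with $\mathcal K=\Hc$, and one learning rate makes every nondegenerate minimum of every smooth function attracting.
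If $1/d<d_\sigma<d^*_{\max}$, the continuity of $G$ provides a positive definite Hessian that is repelling for all small learning rates.
Our last result does not require $c_m$ to be small.

\begin{theorem}[Arbitrary learning rates]\label{thm:any}\leavevmode
\begin{enumerate}
\item[(i)] Let $d\ge3$, $d_\sigma\le1/2$ and $c_m>0$. Then $\CR(\diag(1,\varepsilon,\dots,\varepsilon))<0$ for all small $\varepsilon>0$.
\item[(ii)] Let $\mu=1$, $c_m=1$ and $d_\sigma>0$. Then $\CR(I_d)\to1/(2d_\sigma)$ as $\lambda\to\infty$.
\end{enumerate}
\end{theorem}

For example, take $d\ge3$, $\mu=c_m=1$, $d_\sigma=1/2$, a large $\lambda$, and then a small $\varepsilon$.
Let $f$ be smooth, with Hessian $\diag(1,\varepsilon,\dots,\varepsilon)$ at its global minimum and Hessian $I_d$ at a worse local minimum.
The worse minimum is attracting, while the algorithm almost surely does not converge to the global one, however close to it the run starts.

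\section{Estimates on the selected step}\label{sec:prelim}

Whatever the ranking, a selected step $Y$ is one of the $\lambda!$ Gaussian vectors $\sum_iw_iU^{s(i)}$, where $s$ is a permutation. Hence $|Y|\le|w||\mathbf U|$ and
\begin{equation}\label{eq:dom}
\mathrm{Law}(Y)\le\lambda!\,\mathcal N(0,|w|^2I_d),\qquad e^{-1/(2d_\sigma)}\le\Gamma(Y)\le\bar\Gamma:=e^{|\mathbf U|^2/(2dd_\sigma)} .
\end{equation}
Note that $\E\bar\Gamma^p<\infty$ for $p<dd_\sigma$, and that $|y|/\Gamma(y)$ is bounded.
If $dd_\sigma>1$, we let $\tilde\Prob$ be the probability with density $\bar\Gamma/\E\bar\Gamma$.
Under $\tilde\Prob$ the samples are still independent isotropic centred Gaussian vectors, with a larger variance.

If a sequence of functions converges pointwise to a nonconstant polynomial, then almost surely their rankings of the samples eventually equal the ranking by this polynomial, for which ties have probability zero.
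We call this \emph{continuity of the ranking}.
By dominated convergence, it implies that $\gamma$ is continuous and that $\E\,\Gamma(Y_{H,g})^p$ is continuous in $(H,g,p)$ for $p<dd_\sigma$.
Passing to subsequences along which $g/|g|$ converges, it also shows that $\E\,\Gamma(Y_{H,g})^p$ and $\E\log\Gamma(Y_{H,g})$ tend to their values for $Y_{\rm lin}$ as $|g|\to\infty$, uniformly in $H\in\Hc$.

The next two lemmas hold under both $\Prob$ and $\tilde\Prob$, with the same proofs.

\begin{lemma}\label{lem:rank}
For $\beta\in(0,1)$, $H,H'\in\Hc$ and $g,g'\in\R^d$,
\[
\Prob(Y_{H,g}\ne Y_{H',g'})\le C\big(\|H-H'\|_F+|g-g'|\big)^\beta ,
\]
where $C$ depends only on $\beta$, $\lambda$ and the variance of the samples.
\end{lemma}
\begin{proof}
For $i\ne j$, the vectors $A=U^i-U^j$ and $B=U^i+U^j$ are independent and Gaussian.
The two rankings order this pair according to the signs of $A^\top v$ and $A^\top v'$, where $v=HB+2g$ and $v'=H'B+2g'$.
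Given $B$, the signs differ with probability equal to the angle between $v$ and $v'$ divided by $\pi$.
This is at most $\min(1,|v-v'|/|v|)\le(|v-v'|/|v|)^\beta$.
If $e$ is a unit vector with $He=e$, then $|v|\ge|e^\top B+2e^\top g|$, whose negative moments of any order less than one are bounded uniformly in $g$.
Every $L^r$ norm of $|v-v'|$ is at most $C_r(\|H-H'\|_F+|g-g'|)$.
We conclude by H\"older's inequality and a sum over the pairs.
\end{proof}

\begin{lemma}\label{lem:log}
Let $Y$ be a selected step, or its projection on $n\ge2$ coordinates. For all $v\ne0$, $c>0$ and $r\in[1,\infty)$,
\[
\Big\|\log\frac{|v+cY|}{|v|}\Big\|_{L^r}\le C_r\log\Big(1+\frac c{|v|}\Big),\qquad \E\frac1{|v+cY|}\le\frac C{|v|}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dom} and scaling, we may suppose that $Y$ is Gaussian in $\R^n$ and $|v|=1$.
On the ball $B(0,1/2)$, the density of $v+cY$ is at most $Cc^{-n}e^{-1/(Cc^2)}\le C_r\min(1,c)^r$, and both $|\log|\cdot||^r$ and $|\cdot|^{-1}$ are integrable.
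Outside this ball, $|v+cY|^{-1}\le2$ and $|\log|v+cY||\le C\log(1+c|Y|)\le C(1+|Y|)\log(1+c)$.
\end{proof}

We use repeatedly that $\pi(PF-F)=0$ for $F\in L^1(\pi)$. For $F=\log|\cdot|$ we have $PF-F=\ell-\gamma$ with $\ell$ as below, so that
\begin{equation}\label{eq:ell}
-\CR(H)=\pi(\ell),\qquad \ell(z):=\E\log\frac{|z+cY_{H,Hz}|}{|z|}.
\end{equation}

\begin{lemma}\label{lem:mass}
For $\delta,c_0>0$, the quantity $\pi(|Hz|\le\delta)$ has a positive lower bound that is uniform over positive definite $H\in\Hc$ and $c\in(0,c_0]$.
\end{lemma}
\begin{proof}
Since $\gamma_{\rm lin}>0$, there is $\theta\in(0,1)$ with $\E\,\Gamma(Y_{\rm lin})^{-\theta}<1$.
With $g=Hz$ and $Y=Y_{H,g}$, we have $|Hz'|\le(|g|+c_0|Y|)/\Gamma(Y)$. Therefore
\[
\E|Hz'|^\theta\le|g|^\theta\,\E\,\Gamma(Y_{H,g})^{-\theta}+C\le\rho|g|^\theta+C' ,
\]
where $\rho<1$ and $C'$ do not depend on $H$ and $c$.
By \cite[Theorem 14.3.7]{MT}, $\pi(|Hz|^\theta)\le C'/(1-\rho)$, so $\pi(|Hz|\le r)\ge1/2$ for a uniform $r$.
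Choose $T$ such that $(r+c_0|y|)/\Gamma(y)\le\delta$ whenever $|y|\ge T$.
With a fixed positive probability, all the samples have a first coordinate larger than $T$.
On this event $|Y|\ge T$, so that $|Hz|\le r$ implies $|Hz'|\le\delta$. The invariance of $\pi$ gives the claim.
\end{proof}

The last lemma measures how much selection shortens the step at the optimum.
For $H\succ0$, the positivity of $\Delta(H)$ is already used in \cite[Section 7]{Gis}.

\begin{lemma}\label{lem:short}
For $H\in\Hc$, we have $\Delta(H):=d-\E|Y_{H,0}|^2/|w|^2\ge\Delta_w$, with equality if $H$ has rank one. Moreover $2/\pi\le\Delta_w<1$.
\end{lemma}
\begin{proof}
Changing the sign of one sample does not change the ranking by $q(u)=u^\top Hu$. Hence $\E|Y_{H,0}|^2=\sum_iw_i^2\,\E|U^{i:\lambda}|^2$, which gives the rank-one case.
For $k\le\mu$, let $K_k=\{u:q(u)\le q(U^{k+1:\lambda})\}$.
Given $K_k$, the $k$ best samples, listed in random order, are independent with law $\nu(\cdot\mid K_k)$.
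The numbers $\alpha_k=k(w_k^2-w_{k+1}^2)/|w|^2$, where $w_{\mu+1}=0$, are nonnegative and sum to one. Summation by parts yields
\begin{equation}\label{eq:Delta}
\Delta(H)=\sum_{k\le\mu}\alpha_k\,\E\Delta_{K_k},\qquad
\Delta_K:=d-\int|u|^2\,\nu(\dd u\mid K)=\frac{\dd}{\dd r}\log\nu(rK)\Big|_{r=1}.
\end{equation}
The S-inequality \cite{LO} states that $\nu(rK)\ge\nu(rS)$ for $r\ge1$ if $K$ is closed, convex and symmetric and $S$ is a symmetric slab with $\nu(S)=\nu(K)$. Thus
\begin{equation}\label{eq:S}
\Delta_K\ge\Delta_S=:\psi(\nu(K))\in(0,1).
\end{equation}
The variable $\nu(K_k)$ is the $(k+1)$-th order statistic of $\lambda$ uniform variables, whatever $H$ is, and $K_k$ is a slab if $H$ has rank one. Hence $\Delta(H)\ge\Delta_w$.

Finally, for $k\le\lambda/2$, the sum of the $k$ smallest of $\lambda$ numbers is at most the sum of the minima of $k$ disjoint pairs.
So $0<1-\Delta_w\le\E\chi_{1:2}=1-2/\pi$.
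\end{proof}

\section{Proof of Theorem~\ref{thm:criterion}(i)}\label{sec:conv}

Our Lyapunov function is built on the $\ell^p$ norm in an eigenbasis of $H$, with $p$ slightly larger than one.
We need a uniform version of the coordinatewise sign property used in \cite[Section 7]{Gis}.

\begin{lemma}\label{lem:coord}
There is $a_0>0$ such that, for every diagonal $H\in\Hc$, every $g\in\R^d$ and every $j$,
\[
-\sgn(g_j)\,\E(Y_{H,g})_j\ge a_0\frac{|g_j|}{1+|g|}.
\]
\end{lemma}
\begin{proof}
By symmetry we may suppose $s:=g_j/(1+|g|)\in(0,1)$.
Let $q(u)=(u^\top Hu+2g^\top u)/(1+|g|)$, and let $F$ be the distribution function of $q(U)$ for $U\sim\nu$.
Conditioning on one sample gives $\E Y_{H,g}=\E[U\,W(q(U))]$, where
\[
W=\omega\circ F,\qquad\omega(v)=\lambda\sum_{i\le\mu}w_i\binom{\lambda-1}{i-1}v^{i-1}(1-v)^{\lambda-i}.
\]
The sequence $w_1,\dots,w_\mu,0,\dots,0$ is nonincreasing and not constant, so the Bernstein polynomial $\omega$ satisfies $\omega'<0$ on $(0,1)$.
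Reflecting the $j$-th coordinate, we obtain
\begin{equation}\label{eq:reflect}
-\E(Y_{H,g})_j=\E\Big[U_j^+\big(W(q(U)-4sU_j)-W(q(U))\big)\Big],
\end{equation}
and the integrand is nonnegative.

Suppose that the ratio of \eqref{eq:reflect} to $s$ tends to zero along a sequence $(H_n,g_n)$.
Along a subsequence, the coefficients of $q_n$ converge to those of a nonconstant polynomial $q_\infty$.
Pick $u^0$ with $u^0_j>1$ and $\nabla q_\infty(u^0)\ne0$, and let $t_0=q_\infty(u^0)$.
Taking $q_n$ as one of the local coordinates near $u^0$, we find $\rho\in(0,1)$ such that, for large $n$, the density of $q_n(U)$ is at least $\rho$ on $[t_0-3\rho,t_0+3\rho]$.
On $[t_0-2\rho,t_0+2\rho]$ we then have $\rho^2\le F_n\le1-\rho^2$, so $W_n$ decreases there with slope at least some $a_1>0$ independent of $n$.
On a fixed small ball around $u^0$ and for large $n$, we have $u_j>1$ and $|q_n(u)-t_0|\le\rho$, and the integrand in \eqref{eq:reflect} is at least $a_1\rho s_n$.
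This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(i)]
Since $G$ is invariant under orthogonal conjugation, we may assume that $\mathcal K$ is too, and that $H=\diag(h_1,\dots,h_d)$ with $0<h_j\le1$.
By continuity and compactness, there are $p\in(1,\min(2,dd_\sigma))$ and $\delta,\eta>0$ such that
\begin{equation}\label{eq:contract}
\E\,\Gamma(Y_{H,g})^p\le1-2\eta\qquad\text{for }H\in\mathcal K,\ |g|\le\delta .
\end{equation}
Let $M=\E\bar\Gamma^p$ and define
\[
V(m,\sigma)=\sum_j|m_j|^p+\epsilon c\,\sigma^p,\qquad \epsilon=\frac{a_0\delta^p}{2(1+\delta)(M+2\eta)}.
\]
By homogeneity it suffices to study one step from $(m_0,\sigma_0)=(z,1)$. Put $g=Hz$. Since $h_j\ge h_j^p$ and $p\le2$,
\[
S:=\frac{\sum_jh_j|z_j|^p}{1+|g|}\ge\frac{|g|^p}{1+|g|}.
\]
The inequality $|x+y|^p\le|x|^p+p|x|^{p-1}\sgn(x)y+2|y|^p$ and Lemma~\ref{lem:coord} give
\[
\E V(m_1,\sigma_1)-V(z,1)\le-a_0cS+Cc^p+\epsilon c\big(\E\,\Gamma(Y_{H,g})^p-1\big).
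\]
If $|g|\le\delta$, the last term is at most $-2\eta\epsilon c$ by \eqref{eq:contract}.
If $|g|>\delta$, then $S\ge\delta^p/(1+\delta)$, and the last term is at most $\epsilon cM\le\frac12a_0cS-2\eta\epsilon c$.
Choose $\bar c$ with $C\bar c^{\,p-1}\le\eta\epsilon$ and $a_0\bar c\le2\eta$. For $c\le\bar c$, in both cases,
\[
\E V(m_1,\sigma_1)-V(z,1)\le-\tfrac12a_0cS-\eta\epsilon c\le-\frac{a_0c}{2\cond(H)(1+|Hz|)}\,V(z,1).
\]
Now $\log V(m_1,\sigma_1)=p\log\sigma_1+\log V(z_1,1)$, and $\log V(\cdot,1)$ is $\pi$-integrable.
Applying Jensen's inequality and integrating with respect to $\pi$, we get
\[
p\,\CR(H)\ge\frac{a_0c}{4\cond(H)}\,\pi(|Hz|\le1).
\]
Lemma~\ref{lem:mass} ends the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:criterion}(ii)}\label{sec:div}

In this section $H$ is fixed, $\kappa$ is given by \eqref{eq:kappa}, and $Y_0=Y_{H,0}$. Constants do not depend on $c$.

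\subsection{The logarithmic potential of a perpetuity}

Let $Y^{(1)},Y^{(2)},\dots$ be independent copies of $Y_0$, and set
\[
R=\sum_{k\ge1}\Gamma(Y^{(1)})\cdots\Gamma(Y^{(k-1)})\,Y^{(k)} .
\]
The series converges almost surely because $\E\log\Gamma(Y_0)<0$.
Up to the factor $c\sigma_0$, it is the total displacement of an algorithm that always ranks its samples as if its mean were at the optimum.
The law of $R$ is symmetric and, with $Y_0$ and $R$ independent,
\begin{equation}\label{eq:perp}
R\overset{\rm law}=Y_0+\Gamma(Y_0)R .
\end{equation}

We use the following case of \cite[Theorem 4.1]{Gol}.
Let $A>0$ and $Q$ be real random variables such that $\E A^\kappa=1$, $\E A^\kappa\log^+A<\infty$, $\E|Q|^\kappa<\infty$, the law of $\log A$ is nonarithmetic, and $\Prob(Q=(1-A)x)<1$ for all $x\in\R$.
If $X$ is independent of $(A,Q)$ and has the law of $Q+AX$, then $t^\kappa\Prob(|X|>t)$ has a finite positive limit as $t\to\infty$.

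For a unit vector $e$, these hypotheses hold with $A=\Gamma(Y_0)$ and $Q=e^\top Y_0$.
Indeed $Y_0$ has a density, $\E A<\infty$, and $(A,Q)$ has the law of $(A,-Q)$.
Writing $R_e=e^\top R$, and using the coordinate directions for the second bound, we obtain
\begin{equation}\label{eq:tail}
t^\kappa\,\Prob(|R_e|>t)\to K_e\in(0,\infty),\qquad \Prob(|R|>t)\le Ct^{-\kappa}\quad\text{for all }t>0 .
\end{equation}
Let $\Lambda(x)=\log(1+x^\kappa)$. By Bernoulli's inequality, $\Lambda(xy)\le\max(1,y)^\kappa\Lambda(x)$.

\begin{proposition}\label{prop:pot}
The function $u(z)=\E\log(|z+R|/|z|)$ is well defined for $z\ne0$. There are $C,L<\infty$ such that
\[
|u(z)|\le C\Lambda(1/|z|)\quad\text{for all }z\ne0,\qquad u(z)\ge C^{-1}|z|^{-\kappa}\quad\text{for }|z|\ge L .
\]
\end{proposition}
\begin{proof}
\emph{(i) Anti-concentration.} We claim that, for some $b>0$ and uniformly in $e$,
\begin{equation}\label{eq:ball}
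\Prob(|R_e-t|\le\delta t)\le C\delta^b\min(1,t^{-\kappa})\qquad\text{for }t>0,\ 0<\delta\le1/4 .
\end{equation}
By \eqref{eq:perp}, the left-hand side equals $\E\,p(R_e)$, where $p(r)=\Prob(|e^\top Y_0+\Gamma(Y_0)r-t|\le\delta t)$.
Markov's inequality gives $p(r)\le C\min(1,(1+|r|)/t)$.

We also have $p(r)\le C\delta^{1/4}$. To see this, replace $Y_0$ by a Gaussian vector $Y$, using \eqref{eq:dom}.
The event $|e^\top Y-t|\le\sqrt\delta\,t$ has probability at most $C\sqrt\delta$.
Outside it, the event defining $p(r)$ requires $\Gamma(Y)r/(t-e^\top Y)\in[1-\sqrt\delta,1+\sqrt\delta]$.
Given $e^\top Y$, this confines $|Y|^2-(e^\top Y)^2$ to an interval of length $C\sqrt\delta$.
That variable is a multiple of a chi-square variable with $d-1\ge1$ degrees of freedom, so the conditional probability is at most $C\delta^{1/4}$.

For $\kappa'\in(\kappa,1)$, the two bounds give $p(r)\le C\delta^{(1-\kappa')/4}\min(1,(1+|r|)/t)^{\kappa'}$. Integrating with the help of \eqref{eq:tail} proves \eqref{eq:ball}.

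\emph{(ii) One-dimensional potentials.} For $t>0$, let
\[
v_e(t)=\E\log|1+R_e/t|=\tfrac12\,\E\log|1-R_e^2/t^2| ,
\]
where the second expression comes from symmetry.
When $|1+y|\ge1/4$, we have $|\log|1+y||\le C\log(1+|y|)$. The remaining region is controlled by \eqref{eq:ball}. Hence
\begin{equation}\label{eq:ve}
\E\big|\log|1+R_e/t|\big|\le C\int_0^\infty\frac{\min(1,(ty)^{-\kappa})}{1+y}\,\dd y+C\min(1,t^{-\kappa})\le C\Lambda(1/t).
\end{equation}
As $t\to\infty$, the measures $t^\kappa\Prob(|R_e|/t\in\dd y)$ converge vaguely on $(0,\infty)$ to $K_e\kappa y^{-1-\kappa}\dd y$.
By \eqref{eq:tail} and \eqref{eq:ball}, small neighbourhoods of $0$, $1$ and $\infty$ contribute uniformly little to the integral of $|\log|1-y^2||$ against these measures. Therefore
\begin{equation}\label{eq:cot}
\lim_{t\to\infty}t^\kappa v_e(t)=\frac{K_e\kappa}2\int_0^\infty\frac{\log|1-y^2|}{y^{1+\kappa}}\,\dd y=\frac{\pi K_e}2\cot\frac{\pi\kappa}2 ,
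\end{equation}
by the classical formula $\int_0^\infty x^{s-1}\log|1-x|\,\dd x=\frac\pi s\cot\pi s$ for $-1<s<0$. The limit is positive because $\kappa<1$.

\emph{(iii) Averaging over directions.}
Let $\dd e$ be the uniform probability on the unit sphere.
Since $\int\log|e^\top x|\,\dd e-\log|x|$ does not depend on $x$, Fubini's theorem gives
\[
u(z)=\int v_e(|e^\top z|)\,\dd e .
\]
Its use is justified by \eqref{eq:ve}, which bounds the corresponding absolute integral by $C\Lambda(1/|z|)\int|e^\top\hat z|^{-\kappa}\dd e$, where $\hat z=z/|z|$.
This also proves the upper bound.

Let $|z_n|\to\infty$ with $\hat z_n\to\hat z$.
The functions $e\mapsto|z_n|^\kappa v_e(|e^\top z_n|)$ are bounded in absolute value by $C|e^\top\hat z_n|^{-\kappa}$, hence are bounded in $L^r(\dd e)$ for $1<r<1/\kappa$.
By \eqref{eq:cot}, they converge almost everywhere to a positive function.
So $|z_n|^\kappa u(z_n)$ has a positive limit, and the lower bound follows by compactness of the sphere.
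\end{proof}

\subsection{Comparison with the normalized chain}

Put $u_c(z)=u(z/c)$. This function is $\pi$-integrable by Propositions~\ref{prop:TAH} and~\ref{prop:pot}, and it almost solves the Poisson equation for $\ell$.

\begin{lemma}\label{lem:defect}
Let $\beta\in(\kappa,1)$ and $D=\ell+Pu_c-u_c$. For all $z\ne0$ and $c>0$,
\[
|D(z)|\le Cc^\kappa|z|^{-\kappa}\min(1,|z|)^\beta .
\]
\end{lemma}
\begin{proof}
Let $x=c/|z|$, $\rho(y)=|z+cy|/|z|$ and
\[
\Psi(y)=\log\rho(y)+u_c\Big(\frac{z+cy}{\Gamma(y)}\Big)=\E\log\frac{|z+cy+c\Gamma(y)R|}{|z|}.
\]
By \eqref{eq:perp}, $\E\Psi(Y_0)=u_c(z)$. Hence $D(z)=\E[\Psi(Y)-\Psi(Y_0)]$, where $Y=Y_{H,Hz}$ and $Y_0$ are computed from the same samples.
For $y\in\{Y,Y_0\}$, Proposition~\ref{prop:pot} gives
\[
|\Psi(y)|\le|\log\rho(y)|+C\Lambda\big(x\bar\Gamma/\rho(y)\big)\le C\bar\Gamma\big(x^\kappa+|\log\rho(y)|\big),
\]
where we used $\Lambda(x/\rho)\le\Lambda(x)+|\log\rho|$. Absorbing $\bar\Gamma$ in the measure, we obtain
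\[
|D(z)|\le C\,\tilde\E\Big[\ind_{\{Y\ne Y_0\}}\big(x^\kappa+|\log\rho(Y)|+|\log\rho(Y_0)|\big)\Big].
\]
By Lemma~\ref{lem:log}, the second factor has norm at most $C_rx^\kappa$ in every $L^r(\tilde\Prob)$ with $r<\infty$.
By Lemma~\ref{lem:rank}, $\tilde\Prob(Y\ne Y_0)\le C\min(1,|z|)^{\beta'}$ for $\beta'\in(\beta,1)$. H\"older's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(ii)]
By \eqref{eq:ell} and Lemma~\ref{lem:defect}, $-\CR(H)=\pi(D)\le Cc^\kappa$.

For the lower bound, let $c<1$ and set
\[
\epsilon=c^\kappa,\qquad\gamma_0=-\gamma(0)/2>0,\qquad\Phi(z)=u_c(z)+\epsilon\min(\log|z|,0).
\]
If $\delta_0$ and $c$ are small, then $|z|\le\delta_0$ implies $|z'|\le1$ for every value of the samples, since $1/\Gamma(y)$ and $|y|/\Gamma(y)$ are bounded.
Using Lemma~\ref{lem:defect} and the continuity of $\gamma$, we can therefore fix $\delta_0\in(0,1)$ such that, for all small $c$,
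\begin{equation}\label{eq:sub}
(1-\epsilon)\ell+P\Phi-\Phi=D-\epsilon\gamma\ge\epsilon\gamma_0\qquad\text{on }\{0<|z|\le\delta_0\}.
\end{equation}

We now truncate $\Phi$.
The upper bound of Proposition~\ref{prop:pot} provides $K>0$ with $\Phi\le K\epsilon$ on $\{|z|\ge\delta_0\}$.
Its lower bound provides $\delta_1\in(0,\delta_0)$ with
\[
\Phi(z)\ge\epsilon\big(C^{-1}|z|^{-\kappa}+\log|z|\big)\ge K\epsilon\qquad\text{for }Lc\le|z|\le\delta_1 .
\]
Neither $K$ nor $\delta_1$ depends on $c$. Suppose $Lc\le\delta_1$, and define
\[
F=\Phi\ \text{ on }\{|z|\le\delta_1\},\qquad F=\max(\Phi,K\epsilon)\ \text{ on }\{|z|>\delta_1\}.
\]
Then $F$ is $\pi$-integrable, $F\ge\Phi$ everywhere, and $F\ge K\epsilon$ on $\{|z|\ge Lc\}$.

Let $B=\{|z|\le\delta_1\}\cup\{\Phi>K\epsilon\}$, which is contained in $\{|z|\le\delta_0\}$.
On $B$ we have $F=\Phi$, and \eqref{eq:sub} gives $(1-\epsilon)\ell+PF-F\ge\epsilon\gamma_0$.

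If $z\notin B$, then $|z|>\delta_1$ and $F(z)=K\epsilon$. Lemma~\ref{lem:log} gives $|\ell(z)|\le Cc$.
For $0<|y|<Lc$, we have $|\Phi(y)-K\epsilon|\le Cc/|y|$, by Proposition~\ref{prop:pot} and because $\epsilon|\log c|$ is bounded.
Hence, by Lemma~\ref{lem:log} under $\tilde\Prob$,
\[
PF(z)-F(z)\ge-Cc\,\E\frac1{|z'|}\ge-Cc\,\tilde\E\frac1{|z+cY_{H,Hz}|}\ge-Cc .
\]
Integrating over $B$ and its complement, we find
\[
-(1-\epsilon)\CR(H)\ge\gamma_0c^\kappa\,\pi(|z|\le\delta_1)-Cc .
\]
Since $H$ is invertible, Lemma~\ref{lem:mass} bounds $\pi(|z|\le\delta_1)$ from below uniformly in $c$. As $\kappa<1$, the first term dominates for small $c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

\emph{(i) Almost surely on $\{m_t\to0\}$, the step size tends to zero.}
At each iteration, with a fixed positive probability and independently of the past, all the samples have a first coordinate larger than one, and then $|Y_{t+1}|\ge1$.
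Fix $\eta>0$. By the conditional Borel--Cantelli lemma, almost surely, if $\sigma_t>\eta$ infinitely often then $|m_{t+1}-m_t|\ge c\eta$ infinitely often.
It thus suffices to show that $\Omega_0=\{(m_t,\sigma_t)\to(0,0)\}$ is a null event.

\emph{(ii) The rankings approach those of the model.}
Let $p(m,\sigma)$ be the probability that $f$ and $f_0(x)=\frac12x^\top Hx$ rank the points $m+\sigma U^i$ differently.
From any sequence $(m,\sigma)\to(0,0)$ we can extract a subsequence along which $(m,\sigma)/(|m|+\sigma)$ converges to some $(v,s)\ne(0,0)$.
By Taylor's formula, for every $y\in\R^d$,
\[
\frac{f(m+\sigma y)-f(m)}{\sigma(|m|+\sigma)}\longrightarrow v^\top Hy+\frac s2\,y^\top Hy ,
\]
and the same holds for $f_0$. The limit is a nonconstant polynomial.
By continuity of the ranking, $p(m,\sigma)\to0$ as $(m,\sigma)\to(0,0)$.

\emph{(iii) Empirical measures.}
Extend $P$ to the compact space $\R^d\cup\{\infty\}$ by making $\infty$ absorbing.
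The extended kernel maps continuous functions to continuous functions, by continuity of the ranking and because $|z'|\ge(|z|-c|\mathbf U|)/\bar\Gamma$.
Its invariant probabilities are the convex combinations of $\pi$ and $\delta_\infty$.
The function $\gamma$ extends continuously, with $\gamma(\infty)=\gamma_{\rm lin}$.

Let $z_t=m_t/\sigma_t$ be the normalized process on $f$, and $(\mathcal F_t)$ the filtration of the samples.
By (ii) and the Cauchy--Schwarz inequality, on $\Omega_0$ and for every continuous $\varphi$ on $\R^d\cup\{\infty\}$,
\[
\E[\varphi(z_{t+1})\mid\mathcal F_t]-P\varphi(z_t)\to0,\qquad\E[\log\Gamma(Y_{t+1})\mid\mathcal F_t]-\gamma(z_t)\to0 .
\]
Put $\pi_t=\frac1t\sum_{k<t}\delta_{z_k}$.
The strong law for martingales with increments bounded in $L^2$ shows that, almost surely on $\Omega_0$, $\frac1t\log\sigma_t-\pi_t(\gamma)\to0$ and $\pi_t(P\varphi-\varphi)\to0$ for all $\varphi$ in a countable dense family.
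Every weak limit point of $(\pi_t)$ is then invariant, and so
\[
\liminf_{t\to\infty}\frac1t\log\sigma_t\ge\min(-\CR(H),\gamma_{\rm lin})>0 .
\]
This is incompatible with $\sigma_t\to0$. Hence $\Prob(\Omega_0)=0$.\qed

\section{Proof of Theorem~\ref{thm:damping}}\label{sec:damping}

Let $x=1/(dd_\sigma)$ and $X=Y_{H,0}/|w|$, so that $G(H)=e^{-dx/2}\,\E e^{x|X|^2/2}$.

\subsection{General bounds}

Let $\xi\sim\mathcal N(0,|w|^2I_{d-1})$, and define $\Gamma(\xi)$ by the formula in \eqref{eq:es}. We claim that
\begin{equation}\label{eq:flat}
\E\,\Gamma(\xi)\in(1,\infty]\qquad\text{if }d_\sigma\le1/2 .
\end{equation}
The expectation is infinite if $x\ge1$. Otherwise it equals $e^{-dx/2}(1-x)^{-(d-1)/2}$, and $x\ge2/d$ gives
\[
-\log(1-x)>\frac{2x}{2-x}\ge\frac{dx}{d-1},
\]
which proves \eqref{eq:flat}.
If $H$ has rank one, the component of $Y_{H,0}$ in $\ker H$ has the law of $\xi$, so $G(H)\ge\E\,\Gamma(\xi)$. Thus $d^*_{\max}>1/2$ for $d\ge3$.

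Next let $Z=(|X|^2-d)/\sqrt{2d}$, so that $\log\Gamma(Y_{H,0})=Z/(d_\sigma\sqrt{2d})$.
By \eqref{eq:dom}, $\E e^{|Z|/2}$ is bounded by a constant that depends only on $\lambda$.
For $d_\sigma\sqrt{2d}\ge4$, Taylor's formula therefore gives, uniformly in $H$,
\begin{equation}\label{eq:expand}
2dd_\sigma\big(G(H)-1\big)=-\Delta(H)+\frac{\E Z^2}{2d_\sigma}+O\Big(\frac1{d_\sigma^2\sqrt d}\Big).
\end{equation}
By Lemma~\ref{lem:short}, the right-hand side is negative on all of $\Hc$ when $d_\sigma$ is large. This proves (i).

\subsection{Equal weights}

Condition on the set $K=K_\mu$ from the proof of Lemma~\ref{lem:short}.
Then $|X|$ has the law of $|\Pi y|$ under $\nu(\dd y\mid K^\mu)$, where $\Pi$ is the orthogonal projection of $(\R^d)^\mu$ on its diagonal.
With $e^{2t}=1-x$, a change of variables gives
\[
\E\big[e^{x|X|^2/2}\mid K\big]=(1-x)^{-d/2}\,\frac{\nu(e^{t\Pi}K^\mu)}{\nu(K^\mu)}.
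\]
The strong B-inequality \cite{CFM} states that $t\mapsto\log\nu(e^{tA}K')$ is concave for every symmetric convex set $K'$ and every diagonal matrix $A$.
By rotation invariance it applies to $A=\Pi$ and $K'=K^\mu$. The derivative at $t=0$ is $d-\E[|X|^2\mid K]=\Delta_K$.
By \eqref{eq:S} and convexity of the exponential, the last ratio is thus at most
\[
(1-x)^{\Delta_K/2}\le(1-x)^{\psi(\nu(K))/2}\le1-\psi(\nu(K))\big(1-\sqrt{1-x}\big).
\]
For equal weights, \eqref{eq:Delta} in rank one reads $\E\psi(\nu(K))=\Delta_w$. Hence, for every $H\in\Hc$,
\[
\log G(H)\le-\frac d2\big(x+\log(1-x)\big)-\frac2\pi\big(1-\sqrt{1-x}\big).
\]
Take $d_\sigma=1$, so that $x=1/d\le1/3$.
Then $-x-\log(1-x)\le x^2/2+x^3/2$ and $1-\sqrt{1-x}\ge x/2+x^2/8$, so the right-hand side is at most
\[
x\Big(\frac14+\frac x4-\frac1\pi-\frac x{4\pi}\Big)\le x\Big(\frac13-\frac{13}{12\pi}\Big)<0 .
\]
By continuity, the bound remains negative for $d_\sigma$ slightly smaller than one. This proves (ii).

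\subsection{Large dimension}

Here constants depend only on $\lambda$ and $w$.
Let $F$ be the distribution function of $U^\top HU$ for $U\sim\nu$, and let $t_-<t_+$ be its lower and upper quartiles.
For $K=\{y:y^\top Hy\le t\}$ we have $\Delta_K=2tF'(t)/F(t)$.
The threshold that defines $K_\mu$ has density at least $F'/C$ on $[t_-,t_+]$.
By \eqref{eq:Delta} and the Cauchy--Schwarz inequality,
\[
C\Delta(H)\ge t_-\int_{t_-}^{t_+}F'(t)^2\,\dd t\ge\frac{t_-}{4(t_+-t_-)}.
\]
The variable $U^\top HU$ has mean $\tr H$ and variance $2\|H\|_F^2\le2\tr H$. Chebyshev's inequality gives $|t_\pm-\tr H|\le3\sqrt{\tr H}$, whence
\begin{equation}\label{eq:trace}
C\Delta(H)\ge\sqrt{\tr H}-3 .
\end{equation}

Fix $d_\sigma>0$ and consider matrices $H_d\in\Hc$ with $d\to\infty$.
If $\tr H_d\to\infty$, then $G(H_d)<1$ eventually, by \eqref{eq:expand} and \eqref{eq:trace}. In particular $d^*(I_d)\to0$.

Suppose instead that $\tr H_d$ is bounded.
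Let $H_d'$ be obtained by keeping the $r=\lceil\sqrt d\,\rceil$ largest eigenvalues and setting the others to zero.
Then $\|H_d-H'_d\|_F^2\le(\tr H_d)^2/r\to0$.
By Lemma~\ref{lem:rank}, the corresponding variables $Z$ and $Z'$ coincide with probability tending to one, so $Z-Z'\to0$ in $L^2$.
For $H_d'$, the last $d-r$ eigencoordinates of $X$ are independent standard normal variables. By \eqref{eq:dom}, the first $r$, with their share of the centring, contribute $O(\sqrt{r/d})$ to $Z'$ in $L^2$.
Hence $\E Z^2\to1$, and \eqref{eq:expand} becomes
\[
2dd_\sigma\big(G(H_d)-1\big)=-\Delta(H_d)+\frac1{2d_\sigma}+o(1).
\]

Every sequence has a subsequence of one of these two types.
By Lemma~\ref{lem:short}, if $d_\sigma>1/(2\Delta_w)$, then $G<1$ on $\Hc$ for all large $d$.
If $d_\sigma<1/(2\Delta_w)$, then $G>1$ on rank-one matrices for all large $d$. This proves (iii).\qed

\section{Proof of Theorem~\ref{thm:any}}\label{sec:any}

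\subsection{Divergence on an ill-conditioned ellipsoid}

Here $c$ is fixed, and constants do not depend on $\varepsilon$.
Let $H_\varepsilon=\diag(1,\varepsilon,\dots,\varepsilon)$.
Denote by $b$, $b'$, $Y^\flat$ and $\xi$ the last $d-1\ge2$ coordinates of $z$, $z'$, $Y_{H_\varepsilon,H_\varepsilon z}$ and $Y_{H_0,H_0z}$, respectively.
The ranking for $H_0$ involves only the first coordinates of the samples, so $\xi\sim\mathcal N(0,|w|^2I_{d-1})$. By Lemma~\ref{lem:rank}, for every $\beta\in(0,1)$,
\begin{equation}\label{eq:xi}
\Prob(Y^\flat\ne\xi)\le C\varepsilon^\beta(1+|b|)^\beta .
\end{equation}
By \eqref{eq:flat}, there are $T<\infty$, $\theta\in(0,1)$ and $\eta>0$ such that $\E[\Gamma(\xi)^\theta\ind_{\{|\xi|\le T\}}]>1+\eta$. Fix $\beta\in(\theta,1)$.

\emph{(i) The chain often has a bounded component $b$.}
On the event $\{Y^\flat=\xi,\ |\xi|\le T\}$, we have $|b'|\le(|b|+cT)/\Gamma(\xi)$, and this bound is at least one when $|b|$ is large.
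By \eqref{eq:xi}, there are therefore $L\ge1$ and $\delta>0$ such that, for small $\varepsilon$,
\[
\E\min(1,|b'|^{-\theta})\ge(1+\eta)|b|^{-\theta}\qquad\text{if }L<|b|\le\delta/\varepsilon .
\]
Let $\varphi(z)=\big(\min(1,|b|^{-\theta})-(\varepsilon/\delta)^\theta\big)^+$.
Then $P\varphi-\varphi$ is at least $\eta(\varepsilon/\delta)^\theta$ when $L<|b|\le\delta/\varepsilon$.
It is nonnegative when $|b|>\delta/\varepsilon$, and at least $-1$ when $|b|\le L$.
As $\pi(P\varphi-\varphi)=0$,
\[
\pi(|b|\le L)\ge\eta(\varepsilon/\delta)^\theta\,\pi(L<|b|\le\delta/\varepsilon).
\]
By Lemma~\ref{lem:mass}, $\pi(|b|\le\delta/\varepsilon)\ge\pi(|H_\varepsilon z|\le\delta)$ is bounded away from zero. Consequently $\pi(|b|\le L)\ge\varepsilon^\theta/C$.

\emph{(ii) These visits push the mean away.}
The function $\log|b|$ is $\pi$-integrable.
Indeed $|b|\le|z|$, and $\E\log^-|b'|$ is bounded in $z$ by \eqref{eq:dom}.
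As in \eqref{eq:ell}, it follows that
\[
-\CR(H_\varepsilon)=\pi(\ell^\flat),\qquad\ell^\flat(z)=\E\log\frac{|b+cY^\flat|}{|b|}.
\]
Since $\log|\cdot|$ is subharmonic in $\R^{d-1}$, the mean of $\log|b+\rho e|$ over unit vectors $e$ is at least $\log|b|$.
This mean is symmetric in $|b|$ and $\rho$, so it is at least $\log\max(|b|,\rho)$.
Using \eqref{eq:xi} with an exponent larger than $\beta$, Lemma~\ref{lem:log} and H\"older's inequality, we get
\[
\ell^\flat(z)\ge\E\log^+\frac{c|\xi|}{|b|}-C\varepsilon^\beta(1+|b|)^\beta\log\Big(1+\frac c{|b|}\Big).
\]
For $|b|>L$, this is at least $-C\varepsilon^\beta$.
For $|b|\le L$, the first term is at least $\Prob(c|\xi|\ge L+c)\log(1+c/|b|)$, so $\ell^\flat\ge1/C$ when $\varepsilon$ is small. Altogether,
\[
-\CR(H_\varepsilon)\ge C^{-1}\varepsilon^\theta-C\varepsilon^\beta ,
\]
which is positive for small $\varepsilon$.

\subsection{Convergence on the sphere function}

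With $\mu=c=1$ and $H=I_d$, the point $z+Y$ is the candidate closest to the origin.
We always have $|z'|\le C(1+|z|)$, with $C$ independent of $\lambda$.
Fix $\eta\in(0,1)$ and $T\ge2$.
With a probability that tends to one as $\lambda\to\infty$, uniformly in $z$, some sample lies within distance $\eta$ of $-z\min(1,T/|z|)$.
On this event, $|z+Y|\le(|z|-T)^++\eta$.
If $|z|\le T$, this gives $|z'|\le C\eta$.
If $|z|>T$, it gives $|z+Y|\le|z|$ and $|Y|\ge T-1$, hence $|z'|\le Ce^{-(T-1)^2/(2dd_\sigma)}|z|$.

Since $\eta$ and $T$ are arbitrary, $\E|z'|^2\le\rho_\lambda(1+|z|^2)$ for all $z$, with $\rho_\lambda\to0$.
For large $\lambda$ it follows that $\pi(|z|^2)\le\rho_\lambda/(1-\rho_\lambda)$, which tends to zero.
Finally $|Y|\le2|z|+\min_i|U^i|$, so the stationary second moment of $Y$ tends to zero. By \eqref{eq:es}, $\pi(\gamma)\to-1/(2d_\sigma)$.\qed

\end{document}
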